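# The Critical Dwell Time for Optimistic Learning in Stabilizable Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often an optimistic learning algorithm may change its controller in an unknown stabilizable linear system. The StabL algorithm of Lale et al. (2022) holds each controller for more than $2\gamma^{-1}\log(2\sqrt2\kappa)$ steps, where $(\kappa,\gamma)$ quantify stabilizability. We show that, up to two steps, this dwell time can be lowered to $\min\{n,h\}$ and no further. Here $n$ is the state dimension and $h=\log\kappa/\log\frac1{1-\gamma}$. When $n\le h$, the threshold is exactly $n$.

Below the threshold, we construct a single-input system whose state grows exponentially forever. This happens although the confidence sets are valid, the optimistic model is unique and computed exactly, and the exploration noise is never switched off. In particular, OFULQ can diverge on a controllable system with two states. Above the threshold, any choice of plausible models controls the state, and optimism attains $\tilde O(\sqrt T)$ regret without injected exploration.

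## 1 INTRODUCTION

We consider the online control of a linear quadratic regulator (LQR) when neither the dynamics nor a stabilizing controller is known. An optimistic learner keeps a confidence set of models and applies the optimal gain of the cheapest one. OFULQ (Abbasi-Yadkori and Szepesvári, 2011) recomputes this model whenever the determinant of its design matrix doubles. Its analysis assumes that every candidate's optimal closed loop is a Euclidean contraction.

**Two repairs for stabilizable systems:** To remove that assumption, Lale et al. (2022) make two changes. Their algorithm, StabL, adds isotropic noise to its early inputs. It also enforces a *dwell time*, a minimum number of steps between updates. Thompson sampling algorithms have since adopted the same device (Kargin et al., 2022; Gagrani et al., 2021).

**Waiting is expensive:** A wrong gain held for $H$ steps can amplify the state exponentially in $H$. The published dwell times are of order $\gamma^{-1}\log\kappa$. They therefore lead to transients exponential in $1/\gamma$, even for scalar systems.

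**Is waiting necessary?** The usual justification is that arbitrary switching among stable matrices can be unstable. A learner does not switch arbitrarily, however. Each of its gains is optimal for a model that fits the data, and a growing state makes those data very precise. To our knowledge, it has not been shown that optimism needs a dwell time at all, nor that a dwell time independent of $(\kappa,\gamma)$ suffices.

**Table 1: Dwell times in the literature.** Here $h=\log\kappa/\log\frac{1}{1-\gamma}\le\gamma^{-1}\log\kappa$.

| Work | Candidate models | Dwell time | Shown necessary |
|---|---|---|---|
| Abbasi-Yadkori and Szepesvári (2011) | contractive closed loops | $1$ | n/a |
| Lale et al. (2022); Kargin et al. (2022) | $(\kappa,\gamma)$-stabilizable | $2\gamma^{-1}\log(2\sqrt2\kappa)$ | no |
| Gagrani et al. (2021) | each gain stabilizes each model | $\lceil h\rceil+1$ | no |
| **This work** | $(\kappa,\gamma)$-stabilizable | $\min\{n,\lceil h\rceil+1\}$ | within two steps; exactly if $n\le h$ |

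### Contributions:

**1)** For every dwell time $H\le\min\{n,h\}-1$, we construct an instance on which StabL has regret $e^{\Omega(T)}$, however long it explores. We do this for exact optimism over a known structured set. We also do it for the full model class of Lale et al., using their optimization tolerance.

**2)** We show that $n$ steps always suffice, whatever $\kappa$ and $\gamma$ are. This makes the transient polynomial in $\kappa$ and $1/\gamma$ in every fixed dimension.

**3)** Above the threshold, we prove $\tilde O(\sqrt T)$ regret with a polynomial leading coefficient and no exploration phase. Of the two repairs, the dwell time is thus indispensable for this guarantee, while the isotropic noise is neither necessary nor sufficient.

## 2 PRELIMINARIES

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|x\|_P=\sqrt{x^\top Px}$ for vectors, $\|\Delta\|_V=\|\Delta V^{1/2}\|_F$ for matrices, and $p=n+d$.

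The system has state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^d$, and evolves as
$$x_{t+1}=\Theta_*z_t+w_t,\qquad \Theta_*=[A_*\ \ B_*],\qquad z_t=(x_t,u_t).$$

**Assumption 2.1 (Noise).** Given the past, including $u_t$, the vector $w_t$ has mean zero, covariance $\bar\sigma^2I\succ0$, and $\sigma^2$-sub-Gaussian coordinates.

The cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with $\underline\alpha I\preceq Q,R\preceq\overline\alpha I$. For a stabilizable $\Theta=[A\ B]$, let $P(\Theta)$ be the Riccati solution, $K(\Theta)$ the optimal gain, and $J(\Theta)=\bar\sigma^2\operatorname{Tr}P(\Theta)$ the optimal average cost. The regret is $\mathrm R(T)=\sum_{t=0}^T(c_t-J_*)$, where $J_*=J(\Theta_*)$.

**Definition 2.1.** For $\kappa\ge2$ and $0<\gamma<1$, the class $\mathcal S(\kappa,\gamma,S)$ consists of the stabilizable $\Theta$ with $\|\Theta\|_F\le S$ and $\|K(\Theta)\|\le\kappa$ for which some $\Gamma\succ0$ satisfies
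$$\|\Gamma\|\|\Gamma^{-1}\|\le\kappa,\qquad \|\Gamma^{-1}(A+BK(\Theta))\Gamma\|\le1-\gamma .$$

**Assumption 2.2 (Model set).** The learner knows a set $\mathcal S$ with $\Theta_*\in\mathcal S\subseteq\mathcal S(\kappa,\gamma,S)$.

Lale et al. take $\mathcal S$ to be the whole class. Kargin et al. (2022) allow any known subset, as Abbasi-Yadkori and Szepesvári (2011) do for their class.

We use three standard facts.

- **(F1)** On $\mathcal S(\kappa,\gamma,S)$, we have $\underline\alpha I\preceq P(\Theta)\preceq DI$ with $D=\overline\alpha\kappa^2(1+\kappa^2)/\gamma$ (Lale et al., 2022, Lemma 2.1).
- **(F2)** Let $v_s$ be predictable vectors and $\eta_s$ conditionally $\sigma^2$-sub-Gaussian martingale differences. For a deterministic $W\succ0$, put $\bar V_t=W+\sum_{s<t}v_sv_s^\top$. With probability at least $1-\delta$, every $t$ satisfies $\|\sum_{s<t}\eta_sv_s\|^2_{\bar V_t^{-1}}\le\sigma^2\log\frac{\det\bar V_t}{\delta^2\det W}$ (Abbasi-Yadkori et al., 2011).
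- **(F3)** A sum of $t$ martingale differences with conditional sub-exponential norm at most $b$ is $O(b\sqrt t\log(2/\delta))$ in absolute value, with probability at least $1-\delta$ (Bernstein's inequality).

## 3 STABL WITH A GENERAL DWELL TIME

Let $V_t=\lambda I+\sum_{s<t}z_sz_s^\top$ and $\hat\Theta_t=(\sum_{s<t}x_{s+1}z_s^\top)V_t^{-1}$. The confidence set is
$$\mathcal C_t=\{\Theta:\|\Theta-\hat\Theta_t\|_{V_t}\le\beta_t\},\qquad \beta_t=\sigma\sqrt{n\log\frac{\det V_t}{\delta^2\lambda^p}}+\sqrt\lambda S .$$
With probability at least $1-\delta$, it contains $\Theta_*$ at all times (Lale et al., 2022, Section 3.1).

**Algorithm 1: StabL$(H,T_w)$.** Start with $\tau_0=0$, $\Theta_0=0$ and $u_0=\nu_0$.

1. The next update time is $\tau_{i+1}=\min\{t\ge\tau_i+H:\det V_t>2\det V_{\tau_i}\}$.
2. At $t=\tau_i$ with $i\ge1$, choose $\Theta_i\in\mathcal C_t\cap\mathcal S$ such that $J(\Theta_i)\le\inf_{\mathcal C_t\cap\mathcal S}J+t^{-1/2}$. If this set is empty, keep the previous model.
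3. During *epoch* $i$, that is for $\tau_i<t\le\tau_{i+1}$, apply $u_t=K(\Theta_i)x_t+\nu_t$.

The perturbations $\nu_t$ are independent $\mathcal N(0,2\kappa^2\bar\sigma^2I)$ vectors for $t<T_w$, and zero afterwards. We call any choice that obeys step 2 *admissible*.

The original algorithm uses the least integer $H>H_0=2\gamma^{-1}\log(2\sqrt2\kappa)$. The tolerance in step 2 and the one-step lag in step 3 are also from Lale et al. Taking $H=1$ and $T_w=0$ and removing the lag gives OFULQ, up to a factor in the radius that can be absorbed into $\sigma$.

## 4 THEORETICAL ANALYSIS

Section 4.1 explains the obstacles to divergence and describes our example. Section 4.2 states the lower bound, and Section 4.3 gives the matching upper bound.

### 4.1 Challenges in Making Optimism Diverge

On an exploding trajectory, all plausible models predict the observed transitions with vanishing relative error. Each model also claims that its own gain will bring the state down. For divergence to continue, that claim must never be tested. Moreover, the learner must abandon each model because another looks cheaper, and exploration must never rule out the false ones.

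We achieve this with an amplifying ring whose actuator has an unknown location. Put $m=H+1$ and $a=\kappa^{1/H}(1-\gamma)$. Let $e_0,\dots,e_{m-1}$ be the first $m$ basis vectors of $\mathbb R^n$, indexed modulo $m$, and let $Z=\sum_{l<m}e_{l+1}e_l^\top$. The other $n-m$ coordinates are idle. For small $q,r\in(0,1]$, take $Q=qI$, $R=qr$, $S=\sqrt{ma^2+1}$, and
$$\Theta^{j,\theta}=\big[\,aZ-\theta e_{j+1}e_j^\top\ \ \ e_{j+1}\,\big],\qquad \mathcal S_0=\{\Theta^{j,\theta}:j\in\mathbb Z_m,\ 0\le\theta\le r\},\qquad\Theta_*=\Theta^{0,0}. \tag{1}$$
Model $\Theta^{j,\theta}$ places the actuator on the edge $j\to j+1$ and gives that edge a small leak $\theta$.

Suppose a large pulse travels around the ring. The optimal controller waits for it to reach the actuator and cancels it there. Optimism favors the edge whose leak could be largest, which is the one measured least recently. Because of the lag, the pulse has just crossed that edge when the new gain takes effect. The plan is therefore to wait $H$ steps and act on the next. Just before that step, the model is replaced.

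Exploration does gather evidence against the false models, at a rate linear in $t$. But the pulse makes $\log\det V_t$, and hence $\beta_t^2$, grow linearly too.

### 4.2 Divergence Below the Threshold

**Theorem 4.1 (Divergence).** Let $1\le H\le\min\{n,h\}-1$, so that $a>1$. There is a constant $C_0=C_0(H,\kappa,\gamma)$ such that, if $n\sigma^2\ge C_0\bar\sigma^2$, the following holds for suitable $q$ and $r$.

The set $\mathcal S_0$ lies in $\mathcal S(\kappa,\gamma,S)$. Fix any $\lambda>0$, $\delta,\epsilon\in(0,1)$, $T_w\in[0,\infty]$, and any noise satisfying Assumption 2.1. Let $x_0=Me_0$ with $M$ large enough. Then, with probability at least $1-\epsilon$, StabL$(H,T_w)$ has $\Theta_*\in\mathcal C_t$ at every update, and yet
$$\|x_t\|\ge\tfrac12Ma^t\qquad\text{for all }t\ge0 .$$
This holds in each of two settings:

- **(a)** $\mathcal S=\mathcal S_0$, and $J$ is minimized exactly. The minimizer is unique at every update.
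- **(b)** $\mathcal S=\mathcal S(\kappa,\gamma,S)$, and the learner selects $\Theta^{t,0}$ at time $t$ whenever that choice is admissible.

The noise condition holds for Gaussian noise with $\sigma=\bar\sigma$ once $n\ge C_0$. In smaller dimensions, it requires $\sigma/\bar\sigma$ to be large. This is the case when the noise consists of rare shocks, or when $\sigma$ is a conservative bound. For $n=H+1$, every model in $\mathcal S_0$ is controllable.

**Corollary 4.1 (OFULQ).** Part (a) also holds without the lag, after moving the leak one edge forward. In particular, OFULQ with exact optimism can diverge on a controllable system with $n=2$ and $d=1$, once its contraction assumption is dropped.

**Corollary 4.2 (Starting from rest).** In setting (b), let $H\ge2$, let the noise be Gaussian, fix $\lambda$, and let $x_0=0$. There is $p_0>0$ such that, for every sufficiently small $\delta$, some cost scale $q$ makes the state diverge exponentially with probability at least $p_0$, for every $T_w$.

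So no guarantee of confidence $1-O(\delta)$ survives at $x_0=0$ either. The proofs are in Appendices A and B. Part (b) needs a global argument, since the learner may imagine any actuator within the norm bound. We use eigenvalue interlacing to show that none is better than a single edge.

### 4.3 Stability and Regret Above the Threshold

A ring with $n$ nodes can postpone the test for $n-1$ steps. The next lemma explains why no system can postpone it for $n$ steps.

**Lemma 4.1 (Hand-over).** Let $\Theta=[A\ B]$ and $\Theta'=[A'\ B']$ lie in $\mathcal S(\kappa,\gamma,S)$. Put $K=K(\Theta)$, $F=A+BK$ and $E=(A'-A)+(B'-B)K$. For every $y\in\mathbb R^n$,
$$\|F^ny\|_{P(\Theta')}\le\|F^ny\|_{P(\Theta)}+\sqrt D\,(2/\gamma)^n\sum_{s<n}\|EF^sy\| .$$

If the new model agrees with the old one on $n$ steps of the old plan, then by Cayley–Hamilton it agrees on the entire plan. Its own optimal plan can only be cheaper. The cost-to-go thus cannot jump upward at the actual state, even if the two Riccati matrices are far apart.

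From now on, $L\ge2$ is an upper bound on $\kappa,1/\gamma,S,\overline\alpha,1/\underline\alpha,\sigma,1/\bar\sigma,\lambda$ and $1/\lambda$.

**Lemma 4.2 (Bounded states).** Suppose Assumptions 2.1 and 2.2 hold, $H\ge\min\{n,h+1\}$, and $T\ge2$. Allow step 2 to select *any* element of $\mathcal C_t\cap\mathcal S$. For every $T_w$, with probability at least $1-2\delta$,
$$\max_{t\le T}\|x_t\|\le L^{O(pH)}\big(\|x_0\|+\sqrt{\log(T/\delta)}\big).$$

Exponential dependence on $H$ is unavoidable. On $x_{t+1}=2x_t+u_t+w_t$, the initial zero gain already gives $\mathbb Ex_H^2\ge4^{H-1}\bar\sigma^2$. For $H>H_0$ this is exponential in $1/\gamma$, whereas for $H=n$ the lemma gives a polynomial bound.

**Theorem 4.2 (Regret).** Suppose Assumptions 2.1 and 2.2 hold and $H\ge\min\{n,h+1\}$. For any admissible choices, with probability at least $1-3\delta$,
$$\mathrm R(T)=\tilde O\Big(\operatorname{poly}(L,p,H)\big(\sqrt T+\min\{T_w,T\}\big)+L^{O(pH)}(1+\|x_0\|^2)\Big),$$
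where $\tilde O$ hides powers of $\log(T(1+\|x_0\|)/\delta)$.

The choice $T_w=0$ is allowed. The coefficient of $\sqrt T$ is polynomial in $H$, whereas the analysis of Lale et al. has a factor $2^{H_0/2}$ there. The proofs are in Appendices C and D.

Call $H$ *safe* for $(n,\kappa,\gamma)$ if every instance and initial state, under every tuning with finite $T_w$ and every admissible rule, has regret $\tilde O(\sqrt T)$ with probability at least $1-3\delta$. The constants may depend on everything except $T$. Theorems 4.1 and 4.2 together give our main result.

**Theorem 4.3 (Critical dwell time).** The least safe dwell time $H_\star$ satisfies
$$\min\{n,\lfloor h\rfloor\}\ \le\ H_\star\ \le\ \min\{n,\lceil h\rceil+1\}.$$
In particular, $H_\star=n$ whenever $n\le h$.

## 5 RELATED WORK

**Optimism in LQR:** The closest works are Abbasi-Yadkori and Szepesvári (2011) and Lale et al. (2022), whose algorithms we analyze. Our regret decomposition follows theirs. Lemma C.1 is a variant of the subspace count in the former paper, and is related to the eluder dimension of Russo and Van Roy (2013). Other optimistic methods rely on an initial stabilizing controller or a separate stabilization phase (Faradonbeh et al., 2017; Cohen et al., 2019; Abeille and Lazaric, 2020).

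**Dwell times:** The sufficiency of roughly $h$ steps for switching among stable systems is classical (Morse, 1996). Related conditions appear in adaptive control in Prandini and Campi (2001) and Gagrani et al. (2021). Chekan et al. (2026) study dwell times when the plant itself switches. Holding times proportional to the system order occur in deadbeat designs, whose nominal closed loop is nilpotent (Miller and Shahab, 2018). LQR closed loops can decay arbitrarily slowly, so Lemma 4.1 uses optimality instead. Comparing a new plan with the tail of the old one is an idea from model predictive control (Mayne et al., 2000).

**Lower bounds without a stabilizing controller:** Chen and Hazan (2021) prove that every learner must pay a start-up cost of $2^{\Omega(n)}$ in the worst case. That cost is paid once. Our lower bound concerns the optimistic algorithms above, and shows that they may never stabilize the system.

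## 6 CONCLUSION

We located the dwell time that optimistic LQR control requires to within two steps, and determined it exactly when $n\le h$. A shorter dwell time can cause permanent divergence, which StabL's exploration does not prevent. A sufficient one makes that exploration unnecessary for $\tilde O(\sqrt T)$ regret.

Two cases are not settled by our examples. One is exact optimism over the entire class $\mathcal S(\kappa,\gamma,S)$. The other is Gaussian noise with $\sigma=\bar\sigma$ in the critical dimension $n=H+1$.

---

# Supplementary Material

Appendix A establishes the control-theoretic properties of the ring. Appendix B proves Theorem 4.1 and its corollaries. Appendix C proves Lemmas 4.1 and 4.2, and Appendix D proves Theorem 4.2.

## A THE RING SYSTEMS

The numbers $H+1$ and $h-H$ are at least one and sum to $h+1$, so their product is at least $h$. Since $a^H=(1-\gamma)^{-(h-H)}$, we get
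$$a^{mH}\ge\kappa\ge2,\qquad 1<a\le\kappa. \tag{2}$$

In Appendices A and B, $C$ denotes constants that depend only on $(H,\kappa,\gamma)$, and $r$ is small in terms of these constants. We write $\Pi$ for the projector onto the ring coordinates, in $\mathbb R^n$ or $\mathbb R^p$. The factor $q$ scales $P$ and $J$ without changing any gain. We therefore write Riccati matrices and $D$ for $q=\overline\alpha=1$.

**Lemma A.1.** We have $\mathcal S_0\subset\mathcal S(\kappa,\gamma,S)$ and $K(\Theta^{j,\theta})=-ke_j^\top$ with $a-2ar\le k\le a$. The cost $J(\Theta^{j,\theta})$ is independent of $j$ and strictly decreasing in $\theta$.

*Proof.* The Riccati iteration from zero stays diagonal. Its limit equals one on the idle coordinates, and its ring entries satisfy
$$\pi_l=1+a^2\pi_{l+1}\quad(l\ne j),\qquad \pi_j=1+(a-\theta)^2\frac{r\pi_{j+1}}{r+\pi_{j+1}} . \tag{3}$$
Each iterate is entrywise nonincreasing in $\theta$, so the limit is too. By (3), $\pi_j$ is then strictly decreasing. Independence of $j$ follows by rotating the ring.

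The gain is $k=(a-\theta)\pi_{j+1}/(r+\pi_{j+1})$, which lies in the stated range. The model's closed loop is a cyclic shift with weight at most $ar$ on the edge $j\to j+1$ and weight $a$ elsewhere. Let $\Gamma$ be diagonal, with entry $\kappa^{s/H}$ at node $j+1+s$ for $0\le s\le H$, and one on the idle coordinates. Conjugation turns each weight $a$ into $1-\gamma$. The remaining weight becomes at most $\kappa ar\le1-\gamma$. Finally, $k\le\kappa$ and $\|\Theta^{j,\theta}\|_F\le S$. ∎

**Lemma A.2 (No better actuator).** Let $r\le(2aD)^{-2}$. Suppose $\Theta=[A\ B]$ is stabilizable, $\Theta\Pi=\Theta_*\Pi$, $\|\Theta\|_F\le S$ and $\|P(\Theta)\|\le2D$. Then $J(\Theta)\ge J_*$.

*Proof.* Write $P=P(\Theta)$ and $\tilde P=(P^{-1}+BB^\top/r)^{-1}$, so that $P=I+A^\top\tilde PA$. Index the ring block by 1 and the idle block by 2. Let $A_2$ consist of the idle columns of $A$. Viewing $Z$ as an orthogonal $m\times m$ matrix, the hypotheses give
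$$P_{11}=I+a^2Z^\top\tilde P_{11}Z,\qquad\|P_{12}\|\le r^{-1/2}\|A_2\|,\qquad\|A_2\|^2+\|B\|^2\le1 .$$

*Reduction to the ring.* Define
$$b=B_1+P_{11}^{-1}P_{12}B_2,\qquad r'=r+B_2^\top(P_{22}-P_{21}P_{11}^{-1}P_{12})B_2 .$$
Then $(PB)_1=P_{11}b$ and $r+B^\top PB=r'+b^\top P_{11}b$. The Sherman–Morrison formula gives $\tilde P_{11}^{-1}=P_{11}^{-1}+bb^\top/r'$. Since $P\succeq I$, we have $r'\ge r+\|B_2\|^2$. By Cauchy–Schwarz,
$$\|b\|^2\le\big(\|B_1\|^2+\|A_2\|^2\big)\big(1+\|B_2\|^2/r\big)\le r'/r .$$

*Comparison of spectra.* Let $\mu_1\ge\dots\ge\mu_m>1$ be the eigenvalues of $P_{11}$. Those of $\tilde P_{11}$ are $(\mu_l-1)/a^2$. Rank-one interlacing and the trace of $\tilde P_{11}^{-1}-P_{11}^{-1}$ give
$$\mu_l\ge1+a^2\mu_{l+1}\quad(l<m),\qquad\sum_lf(\mu_l)\le\frac1r,\qquad\text{where } f(\mu)=\frac{a^2}{\mu-1}-\frac1\mu .$$
For $\Theta_*$ we have $b=e_1$ and $r'=r$. Together with (3), this shows that its eigenvalues $\mu_l^*$ satisfy all these relations with equality.

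Put $\Delta_l=\mu_l-\mu^*_l$. Then $\Delta_l\ge a^2\Delta_{l+1}$, so the nonnegative $\Delta_l$ form an initial segment. The function $f$ is decreasing and convex on $(1,\infty)$. Hence the weights $\psi_l=-f'(\mu_l^*)$ are positive and increasing in $l$, and
$$\sum_l\psi_l\Delta_l\ge\sum_l\big(f(\mu^*_l)-f(\mu_l)\big)\ge0 .$$
Let $k$ be the last index with $\Delta_k\ge0$. Then $(\psi_k-\psi_l)\Delta_l\ge0$ for every $l$, so $\sum_l\Delta_l\ge0$. Adding $\operatorname{Tr}P_{22}\ge n-m$ completes the proof. ∎

## B PROOF OF DIVERGENCE

We analyze a *scheduled run*, driven by the same $w_t$ and $\nu_t$ as the algorithm. It updates at each time $t=iH$, $i\ge1$, and selects $\Theta^{t,\theta}$. In setting (a), $\theta$ is the largest value in $[0,r]$ for which this model lies in $\mathcal C_t$, or zero if there is none. In setting (b), $\theta=0$. We show that, with probability at least $1-\epsilon$, these are exactly the algorithm's decisions. The two runs then coincide by induction.

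Constants $C'$ may depend on everything except $M$, $t$ and $T_w$. Write $\ell_t=\log(t+3)$. By sub-Gaussian tails, (F3) and a union bound, with probability at least $1-\epsilon/2$, every $t$ satisfies
$$\|w_t\|+|\nu_t|\le C'\ell_t,\qquad\sum_{s<t}\big(\|\Pi w_s\|^2+\nu_s^2\big)\le C\bar\sigma^2t+C' . \tag{4}$$
We work on this event and take $M$ large.

### B.1 The Trajectory and the Update Times

**Lemma B.1.** For all $t$,
$$\|x_t-Ma^te_t\|\le C'a^t,\qquad\|(I-\Pi)z_t\|\le C'\ell_t,\qquad\sum_{s<t}u_s^2\le C\bar\sigma^2t+C' .$$

*Proof.* Let $\Pi_t=\Pi-e_te_t^\top$, and let $y_t=\Pi_tx_t$ be the ring state without the pulse. Thus $y_0=0$. In epoch $i$, the sensed node $j=iH$ differs from $t$ modulo $m$. Hence $u_t=-k_ie_j^\top y_t+\nu_t$, where $k_0=0$, and
$$y_{t+1}=\Pi_{t+1}\big[(aZ-k_ie_1e_j^\top)y_t+e_1\nu_t+w_t\big].$$

If $i$ is a positive multiple of $m$, then $j\equiv0$ and the epoch starts at a time $t\equiv1$. At that time $y_t$ is supported on the nodes $2,\dots,m$. The matrix $aZ-ae_1e_0^\top$ erases the content of node $m\equiv0$ and moves every other node's content forward. It therefore annihilates such vectors in $H$ steps. Since $|k_i-a|\le2ar$, the homogeneous map over this epoch has norm at most $Cr$.

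Every window of $(m+2)H$ steps contains a complete epoch of this kind. For small $r$, the homogeneous map over any such window has norm at most $1/2$. So $\|y_t\|$ is bounded by the convolution of $\|\Pi w_s\|+|\nu_s|$ with a geometric sequence of sum at most $C$. By (4) and Young's inequality, both bounds on $u_t$ follow. The idle coordinates of $x_t$ equal those of $w_{t-1}$.

Finally, the pulse $b_t=e_t^\top x_t$ obeys $b_{t+1}=ab_t+e_{t+1}^\top(e_1u_t+w_t)$. Hence $|a^{-t}b_t-M|\le C'\sum_sa^{-s}\ell_s\le C'$. ∎

Let $U_t$ be the ring block of $V_t$. Lemma B.1 gives
$$\Big\|\frac{U_t}{M^2a^{2t}}-G_t\Big\|\le\frac{C'}M,\qquad G_t=\sum_{s<t}a^{2(s-t)}e_se_s^\top\in\mathbb R^{m\times m}. \tag{5}$$

**Lemma B.2.** We have $\det V_{(i+1)H}>2\det V_{iH}$ for all $i\ge0$. Moreover,
$$M^2a^{2t}\,\Pi\preceq C'\ell_t^2\,V_t\qquad\text{for }t\ge2H. \tag{6}$$

*Proof.* For $i=0$, use $\det V_H\ge\lambda^p(1+M^2/\lambda)$.

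We have $\|G_t\|\le C$, and $G_t\succeq a^{-2m}I$ for $t\ge2H\ge m$. Also $G_{t+1}\succeq ZG_tZ^\top$, so $\det G_t$ is nondecreasing. For $t\ge H$, (2) and (5) give
$$\frac{\det U_{t+H}-2\det U_t}{(M^2a^{2t})^m}\ge(a^{2mH}-2)\det G_{t+H}-\frac{C'}M>0 .$$
The Schur complement of $U_t$ in $V_t$ is nondecreasing in $t$, so $\det V_t$ more than doubles as well.

For (6), Lemma B.1 shows that every $v\in\mathbb R^p$ satisfies
$$\tfrac12M^2a^{2(t-m)}\|\Pi v\|^2\le\sum_{s=t-m}^{t-1}(v^\top\Pi z_s)^2\le2v^\top V_tv+C'\ell_t^2\|v\|^2 .$$
Now use $\lambda\|v\|^2\le v^\top V_tv$. ∎

### B.2 Every Actuator Location Stays Plausible

Fix $\eta\in(0,1)$, depending only on $a$, such that $(1+\eta)/(1-\eta)<\sqrt a$. Lemma B.1 and the bound $\det V_t/\lambda^p\ge\|x_{t-1}\|^2/\lambda$ give, for $t\ge H$,
$$n\sigma^2\big(\log M+2t\log a+2\log(1/\delta)\big)\le\beta_t^2\le C'(\log M+t). \tag{7}$$

**Lemma B.3.** Outside a further event of probability at most $\epsilon/2$, we have $\|\Theta^{j,0}-\hat\Theta_t\|_{V_t}\le\eta\beta_t$ for every $j$ and every update time $t$.

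*Proof.* With $N_t=\sum_{s<t}w_sz_s^\top$, the least-squares formula gives
$$\|\hat\Theta_t-\Theta_*\|_{V_t}\le\|N_t\|_{V_t^{-1}}+\sqrt\lambda S .$$
At $t=H$, we have $\|N_t\|_{V_t^{-1}}^2\le\sum_{s<H}\|w_s\|^2\le C'$.

For each $t\ge2H$, apply (F2) to each row of $N_t$, with $W=\lambda I+M^2a^{2t}\Pi$ and failure probability $\epsilon/(2nt^2)$. By Lemma B.1, $\|z_s\|_{W^{-1}}\le C'\ell_t$ for $s<t$. Thus $\log(\det\bar V_t/\det W)\le C'\ell_t$. By (6), $\bar V_t\preceq C'\ell_t^2V_t$. Therefore $\|N_t\|^2_{V_t^{-1}}\le C'\ell_t^3$.

The models $\Theta^{j,0}$ and $\Theta_*$ differ only in the input column, so $\|\Theta^{j,0}-\Theta_*\|^2_{V_t}\le2(\lambda+\sum_{s<t}u_s^2)$. Since $\ell_t^3=o(t)$, these bounds combine to give
$$\|\Theta^{j,0}-\hat\Theta_t\|^2_{V_t}\le C\bar\sigma^2t+C' . \tag{8}$$
Set $C_0=C/(2\eta^2\log a)$, with $C$ as in (8). By (7), the right side is at most $\eta^2\beta_t^2$ for all $t$ once $M$ is large. ∎

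### B.3 Proof of Theorem 4.1

Lemma B.1 gives the growth, Lemma B.2 the update times, and Lemma B.3 the inclusion $\Theta_*\in\mathcal C_t$. It remains to check the selection at an update time $t$.

**Setting (a).** Put $v_j=e_j^\top U_te_j$, so that $\|\Theta^{j,\theta}-\Theta^{j,0}\|_{V_t}=\theta\sqrt{v_j}$. By Lemma B.3,
$$\theta\le\frac{(1-\eta)\beta_t}{\sqrt{v_j}}\ \Longrightarrow\ \Theta^{j,\theta}\in\mathcal C_t\ \Longrightarrow\ \theta\le\frac{(1+\eta)\beta_t}{\sqrt{v_j}} .$$

Let $j\not\equiv t$. The pulse visited node $j$ during the last $H$ steps, so $e_j^\top G_te_j\ge a^{-2H}$. Each earlier visit to node $t$ was followed within $H$ steps, and before time $t$, by a visit to node $j$. Hence $e_j^\top G_te_j\ge a^2e_t^\top G_te_t$.

By (5) and (7), for large $M$ and uniformly in $t$, we get $v_j\ge av_t$ and $\beta_t/\sqrt{v_j}<r/2$. Thus
$$\frac{(1+\eta)\beta_t}{\sqrt{v_j}}<\min\Big\{r,\frac{(1-\eta)\beta_t}{\sqrt{v_t}}\Big\}.$$
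Node $t$ therefore admits a strictly larger leak than any other node. By Lemma A.1, the scheduled model is the unique minimizer.

**Setting (b).** The model $\Theta^{t,0}$ lies in $\mathcal C_t$ and has cost $J_*$. We must show that every $\Theta\in\mathcal C_t\cap\mathcal S(\kappa,\gamma,S)$ has $J(\Theta)\ge J_*-t^{-1/2}$. For $t=H$, we ensure this by choosing $q$ so that $J_*\le H^{-1/2}$.

Let $t\ge2H$. Since $\|\Theta-\Theta_*\|_{V_t}\le2\beta_t$, (6) gives
$$\|(\Theta-\Theta_*)\Pi\|_F\le\varepsilon_t:=\frac{C'\ell_t\beta_t}{Ma^t}.$$
By (7), $\sup_t\sqrt t\,\varepsilon_t\to0$ as $M\to\infty$.

The remaining columns of $\Theta$ have squared Frobenius norm at most $S^2-(a\sqrt m-\varepsilon_t)^2\le1+C\varepsilon_t$. Scale them to norm one if their norm exceeds one, and replace the ring columns by those of $\Theta_*$. The result $\Theta'$ satisfies $\|\Theta'\|_F\le S$ and $\|\Theta'-\Theta\|\le C\varepsilon_t$.

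Let $\Gamma$ certify $\Theta$ in Definition 2.1. Under the gain $K(\Theta)$, the closed loops of $\Theta$ and $\Theta'$ differ by at most $C\varepsilon_t$, and both contract $\|\Gamma^{-1}\cdot\|$ by the factor $1-\gamma/2$. Comparing their Lyapunov series gives
$$P(\Theta')\preceq P(\Theta)+C\varepsilon_tI\preceq2DI .$$
By Lemma A.2, $J(\Theta)\ge J(\Theta')-C'\varepsilon_t\ge J_*-t^{-1/2}$. ∎

### B.4 Proofs of the Corollaries

**Corollary 4.1.** Without the lag, epoch $i$ is $iH\le t<(i+1)H$. In (1), replace the leak term by $-\theta e_{j+2}e_{j+1}^\top$, and schedule $j=iH-1$. The initial model may be $0$ or $\Theta^{-1,r}$, which minimizes $J$ over $\mathcal S_0$.

In (3), the factor $(a-\theta)^2$ moves to the equation for $\pi_{j+1}$, and Lemma A.1 still holds. The sensed node again avoids the pulse, and the epochs with $j\equiv0$ again start at $t\equiv1$. So Lemmas B.1–B.3 hold unchanged. The leak of model $j$ is now constrained by $v_{j+1}$, so the unique minimizer has $j+1\equiv t$, as scheduled. ∎

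**Corollary 4.2.** Condition on $e_1^\top w_0=aM$, with $M\in[M_0,M_0+1]$, and take $\epsilon=1/2$. We apply (4) and (F2) to the rest of the noise.

Lemma B.1 holds for $t\ge1$, and the sum defining $G_t$ now starts at $s=1$. Since $H\ge2$, the matrix $V_H$ includes $z_1$, and $2H\ge m+1$. Hence Lemma B.2 and (7) hold for a sufficiently large $M_0$ that does not depend on $\delta$ or $T_w$. Fix this $M_0$.

The conditioned coordinate adds at most $aM$ to $\|N_t\|_{V_t^{-1}}$. So (8) holds with an additive constant independent of $\delta$. By (7), Lemma B.3 follows for all small $\delta$.

For each such $\delta$, the error $\varepsilon_t$ decays exponentially. The scheduled choice is therefore admissible after some deterministic time $t_1$, for every $q\le1$. Choosing $q$ so that $J_*\le t_1^{-1/2}$ makes it admissible before $t_1$ too. We may take $p_0=\frac12\Pr(aM_0\le e_1^\top w_0\le aM_0+a)$. ∎

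## C BOUNDEDNESS OF STATES

### C.1 Proof of Lemma 4.1

Write $P=P(\Theta)$, $P'=P(\Theta')$ and $y_s=F^sy$. Let $\bar c_s$ be the stage cost of $(y_s,Ky_s)$. The two Bellman equations give
$$\|y_s\|_P^2=\bar c_s+\|y_{s+1}\|_P^2,\qquad\|y_s\|^2_{P'}\le\bar c_s+\|y_{s+1}+Ey_s\|^2_{P'} .$$
The map $v\mapsto\sqrt{\bar c_s+v^2}$ is increasing and 1-Lipschitz on $[0,\infty)$. So $\rho_s=(\|y_s\|_{P'}-\|y_s\|_P)_+$ satisfies $\rho_s\le\rho_{s+1}+\sqrt D\|Ey_s\|$. Since $y_s\to0$, we get $\rho_n\le\sqrt D\sum_{s\ge0}\|Ey_s\|$.

Let $f(\zeta)=\sum_sEy_s\zeta^s$ and $\chi(\zeta)=\det(I-\zeta F)$. Then $\chi f=E\operatorname{adj}(I-\zeta F)y$ is a polynomial of degree less than $n$. Its coefficients therefore involve only the first $n$ coefficients of $f$.

The eigenvalues of $F$ have modulus at most $1-\gamma$. So the absolute values of the coefficients sum to at most $2^n$ for $\chi$, and to at most $\gamma^{-n}$ for $1/\chi$. Writing $f=(\chi f)/\chi$ gives
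$$\sum_{s\ge0}\|Ey_s\|\le(2/\gamma)^n\sum_{s<n}\|Ey_s\| .\qquad∎$$

### C.2 Counting Surprises

With probability at least $1-2\delta$, all confidence sets contain $\Theta_*$, and
$$\|w_t\|+\|\nu_t\|\le\bar w=O\big(L^2\sqrt{p\log(pT/\delta)}\big)\qquad\text{for }t\le T .$$
The rest of this appendix is deterministic and concerns steps $t<T$.

Put $\xi=\|x_0\|+\bar w+\beta_T$. For $t$ in epoch $i$, define
$$\mathcal D_i=\{\Delta:\|\Delta\|\le2S,\ \|\Delta\|_{V_{\tau_i}}\le2\beta_T\},\qquad\omega_t=\max_{\Delta\in\mathcal D_i}\|\Delta z_t\| .$$
The set $\mathcal D_i$ contains $\Theta_k-\Theta_*$ whenever $k\ge i$ and $\tau_k\le T$. This includes the initial model $\Theta_0=0$, which belongs to $\mathcal S(\kappa,\gamma,S)$.

Call $t$ *regular* if $\det V_{t+1}\le2\det V_{\tau_i}$. In an epoch longer than $H$, only the last two times can be irregular. So each epoch has at most $H+1$ irregular times. For regular $t$ we have $V_{t+1}\preceq2V_{\tau_i}$, and therefore
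$$\sum_{t\text{ regular in epoch }i}\|\Delta z_t\|^2\le\|\Delta\|^2_{V_{\tau_i}}\le4\beta_T^2\qquad(\Delta\in\mathcal D_i). \tag{9}$$

Let $\varepsilon=L^{-cH}$ for a large absolute constant $c$, and let $\Lambda=2(1+2S/\varepsilon)^{p+1}$. Call $t$ *surprising* if $\omega_t>\varepsilon\|z_t\|+\Lambda\xi$. By (9), surprising times are irregular.

**Lemma C.1.** At most $2p$ epochs contain a surprising time.

*Proof.* Otherwise there are surprising times $t_1<\dots<t_{p+1}$ in distinct, pairwise nonadjacent epochs. Let $v_k=z_{t_k}/\|z_{t_k}\|$, and let $\Delta_k$ attain $\omega_{t_k}$. Then $\|\Delta_kv_k\|>\varepsilon$ and $\|z_{t_k}\|>\Lambda\xi/(2S)$.

For $l<k$, the vector $z_{t_l}$ is included in the design matrix that constrains $\Delta_k$. Thus $\sum_{l<k}\|\Delta_kv_l\|^2\le(4S/\Lambda)^2$.

Choose a unit vector $\alpha$ with $\sum_l\alpha_lv_l=0$. Applying $\Delta_k$ gives
$$\varepsilon|\alpha_k|\le\frac{4S}\Lambda+2S\sum_{l>k}|\alpha_l| .$$
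So $s_k=2/\Lambda+\sum_{l\ge k}|\alpha_l|$ satisfies $s_k\le(1+2S/\varepsilon)s_{k+1}$, with $s_{p+2}=2/\Lambda$. This yields $s_1\le1$, contradicting $s_1>\|\alpha\|_1\ge1$. ∎

### C.3 Proof of Lemma 4.2

Write $K_i$, $P_i$ and $F_i$ for the gain, Riccati matrix and closed loop of $\Theta_i=[A_i\ B_i]$. The norm $\|\cdot\|_i=\|\cdot\|_{P_i}$ is within a factor $L^{O(1)}$ of the Euclidean norm. With $g=\underline\alpha/(4D)$, the Bellman equation gives $\|F_ix\|_i\le(1-2g)\|x\|_i$. In epoch $i$,
$$x_{t+1}=F_ix_t+(\Theta_*-\Theta_i)z_t+B_i\nu_t+w_t. \tag{10}$$
The last three terms have total norm at most $\bar\omega_t=\omega_t+2L\xi$. If $t$ is not surprising, then $\bar\omega_t\le3L(\varepsilon\|x_t\|+\Lambda\xi)$, and hence
$$\|x_{t+1}\|_i\le(1-g)\|x_t\|_i+L^{O(1)}\Lambda\xi . \tag{11}$$
Every step, surprising or not, satisfies $\|x_{t+1}\|\le L^{O(1)}(\|x_t\|+\xi)$.

Let $X_i=x_{\tau_i+1}$ be the first state of epoch $i$. If the epoch has $k$ surprising times, then its states and $X_{i+1}$ have norm at most
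$$L^{O(k+1)}(\|X_i\|+\Lambda\xi). \tag{12}$$
Call an epoch *quiet* if $k=0$. We show that completed quiet epochs contract. The implied exponents in the two cases below do not depend on $c$.

**Case $H\ge n$.** By (12), the maximum $\bar\omega$ of $\bar\omega_t$ over a quiet epoch is at most $L^{O(1)}(\varepsilon\|X_i\|+\Lambda\xi)$. Let $t_0=\tau_{i+1}+1-n$, which lies in the epoch, and let $y=x_{t_0}$. By (10),
$$\|x_{t_0+s}-F_i^sy\|\le\kappa\bar\omega/\gamma\qquad(0\le s\le n).$$

Let $E$ be the matrix of Lemma 4.1 for $(\Theta_i,\Theta_{i+1})$. Both $\Theta_i-\Theta_*$ and $\Theta_{i+1}-\Theta_*$ lie in $\mathcal D_i$. So for $s<n$ we have $\|Ex_{t_0+s}\|\le2\bar\omega$, and hence $\|EF_i^sy\|\le L^{O(1)}\bar\omega$. Lemma 4.1 and (11) now give, for large $c$,
$$\|X_{i+1}\|_{i+1}\le\|X_{i+1}\|_i+L^{O(n)}\bar\omega\le(1-g/2)\|X_i\|_i+L^{O(H)}\Lambda\xi .$$

**Case $H\ge h+1$.** Let $\Gamma$ certify $\Theta_i$, and put $|x|=\|\Gamma\|\|\Gamma^{-1}x\|$. Then $\|x\|\le|x|\le\kappa\|x\|$. In a quiet epoch, (10) gives
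$$|x_{t+1}|\le(1-\gamma+3L^2\varepsilon)|x_t|+3L^2\Lambda\xi .$$
For large $c$, we have $3L^2\varepsilon\le\gamma/2$ and
$$\kappa(1-\gamma+3L^2\varepsilon)^H\le\kappa(1-\gamma)^H+3HL^3\varepsilon\le1-\gamma/2 .$$
Thus $\|X_{i+1}\|\le(1-\gamma/2)\|X_i\|+L^{O(1)}\Lambda\xi$.

**Conclusion.** In either case, a string of consecutive quiet epochs multiplies $\|X_i\|+\Lambda\xi$ by at most $L^{O(H)}$, whatever its length. By (12), so does each of the at most $2p$ other epochs. Since $\|X_0\|\le L^{O(1)}\xi$ and $\Lambda=L^{O(pH)}$, we obtain $\bar x:=\max_{t\le T}\|x_t\|\le L^{O(pH)}\xi$.

Finally, $\det V_T/\lambda^p\le(1+T(2L\bar x+\bar w)^2/\lambda)^p$. Substituting this into $\beta_T$ gives
$$\bar x\le L^{O(pH)}\big(\|x_0\|+\sqrt{\log(T/\delta)}+\sqrt{\bar x}\big).$$
Solving for $\bar x$ proves the lemma. ∎

## D REGRET ANALYSIS

We work on the event of Appendix C, with horizon $T+1$. The applications of (F2) and (F3) below share a further failure probability $\delta$. Let $\lesssim$ hide factors polynomial in $L$, $p$, $H$ and $\log(T(1+\|x_0\|)/\delta)$, and put $Y=L^{O(pH)}(1+\|x_0\|^2)$.

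By Lemma 4.2, $\|z_t\|^2\lesssim Y$, so $\log(\det V_{T+1}/\lambda^p)\lesssim1$. Consequently $\beta_{T+1}$, the number of epochs, and the number of irregular times are all $\lesssim1$. Let $\phi_t=(\Theta_*-\Theta_i)z_t$ for $t$ in epoch $i$. By (9),
$$\sum_{\text{regular }t}\|\phi_t\|^2\lesssim1,\qquad\sum_{\text{irregular }t}\|\phi_t\|^2\lesssim Y. \tag{13}$$

From (10) and convexity of the square,
$$\|x_{t+1}\|_i^2\le(1-2g)\|x_t\|_i^2+\frac D{2g}\|\phi_t+B_i\nu_t+w_t\|^2 .$$
Summing within each epoch and using (13) gives
$$\operatorname{Tr}V_t\lesssim t+Y\qquad(t\le T+1). \tag{14}$$

The Bellman identity for $\Theta_i$ reads
$$c_t+\|\Theta_iz_t\|_i^2=\|x_t\|_i^2+\|\nu_t\|^2_{R+B_i^\top P_iB_i}.$$
Substituting $\Theta_iz_t=\Theta_*z_t-\phi_t$ and $x_{t+1}=\Theta_*z_t+w_t$, we get
$$\begin{aligned}c_t-J_*\le{}&\big(\|x_t\|_i^2-\|x_{t+1}\|_i^2\big)+2(\Theta_*z_t)^\top P_i\phi_t+2(\Theta_*z_t)^\top P_iw_t\\&+\big(\|w_t\|_i^2-J(\Theta_i)\big)+\|\nu_t\|^2_{R+B_i^\top P_iB_i}+\big(J(\Theta_i)-J_*\big).\end{aligned}$$
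We sum the six terms over $1\le t\le T$.

1. The first telescopes within epochs and contributes $\lesssim Y$.
2. The second contributes $\lesssim\sqrt{T+Y}$ over regular times, by Cauchy–Schwarz, (13) and (14). It contributes $\lesssim Y$ over irregular times.
3. The third contributes $\lesssim\sqrt{T+Y}$, by (14) and the scalar case of (F2) applied to each coordinate of $w_t$.
4. The fourth is a conditionally sub-exponential martingale difference. By (F3), it contributes $\lesssim\sqrt T$.
5. The fifth contributes $\lesssim\min\{T_w,T\}$.
6. The sixth is nonpositive in epoch $0$ and at most $\tau_i^{-1/2}\le1$ afterwards. For regular $t$,
$$t\lesssim1+\sum_{s<t}\|w_s\|^2\lesssim1+\operatorname{Tr}V_{t+1}\le1+2\operatorname{Tr}V_{\tau_i}\lesssim\tau_i+Y .$$
The first inequality is (F3) with a union bound over $t$. The second uses $w_s=x_{s+1}-\Theta_*z_s$. Thus $\tau_i^{-1/2}\lesssim t^{-1/2}$ at all but $\lesssim Y$ times, and this term contributes $\lesssim\sqrt T+Y$.

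Adding $c_0\lesssim Y$ gives $\mathrm R(T)\lesssim\sqrt T+\min\{T_w,T\}+Y$, which is Theorem 4.2. ∎
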